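\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\textnormal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}

\title{Provable Independence for MurmurHash-Style Hash Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many popular hash functions, including MurmurHash3, scramble a machine word by
alternating multiplications with XORs, shifts and rotations. Dahlgaard, Knudsen
and Thorup [NIPS'17] found that MurmurHash3 behaves like truly random hashing
on inputs where a single multiplication fails, and pointed out that no theorem
supports this behaviour.

We ask whether the design can be proved to work when its constants are chosen
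at random. A round maps a $w$-bit word $x$ to
$\sigma(a(x\oplus s)+b \bmod 2^w)$, where $a$ is odd and $\sigma$ is a fixed
xorshift or rotation. We show that $O(t\log t)$ rounds give an almost
$t$-independent permutation for every $t\le 2^{cw}$, where $c>0$ is a constant.
The guarantee is pointwise: every outcome for $t$ distinct keys has the right
probability up to a factor $1\pm2^{-tw}$. The number of rounds does not depend
on the word length, and it is optimal up to the factor $\log t$.

For short hash values we show that three rounds give almost $t$-independence,
nearly up to the limit set by the seed length, while two rounds fail on four
keys. As a consequence we obtain worst-case guarantees for feature hashing,
MinHash and one permutation hashing with these functions.
\end{abstract}

\section{Introduction}
Algorithms such as MinHash~\cite{Broder}, one permutation hashing
(OPH)~\cite{LOZ} and feature hashing (FH)~\cite{WDLSA} are analyzed with a
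truly random hash function and run with a concrete one. Dahlgaard, Knudsen and
Thorup~\cite{DKT} measured what this substitution costs. On structured inputs,
such as dense sets of small integers, multiply-shift and multiply-mod-prime
gave biased or poorly concentrated estimates. Mixed tabulation did not, as its
analysis predicts. Neither did MurmurHash3~\cite{Appleby}, for which there was
no analysis at all.

The last observation is the subject of this paper. On the 32-bit keys used
in~\cite{DKT}, MurmurHash3 consists of five affine maps modulo $2^{32}$,
separated by XORs, shifts and rotations. Each affine map is of the kind that
failed in the experiments, and each step in between is affine over
$\mathbb{F}_2$. We call such a composition a \emph{mixer}. The same recipe is
used in many other places, for instance in the SplitMix generator~\cite{SLF}.
Does alternating the two kinds of arithmetic create independence on
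\emph{every} input, and if so, how many rounds does it take?

\subsection{What is known about mixers}
One multiplication by a random odd number gives universal
hashing~\cite{DHKP}. It also preserves all linear relations among the keys,
and linear schemes are provably biased when used for MinHash~\cite{PT}. We are
not aware of any theorem showing that further rounds lead to higher
independence. Mixers are instead chosen by statistical tests. For example,
Wellons~\cite{Wellons} found by computer search that three multiplications can
give essentially ideal avalanche statistics. There are seed-independent
collisions for MurmurHash3~\cite{ABB}, but they use keys of several words. On a
single word a mixer is a permutation.

The closest theory concerns almost $t$-independent permutations built from
other simple steps. Gowers~\cite{Gowers} began the study of random reversible
circuits on $w$ bits. For statistical distance $\eps$, and $t$ up to an
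exponential in $w$, it is now known that $\tilde O(wt\log(1/\eps))$
gates~\cite{GHP} or $\tilde O(w(wt+\log(1/\eps)))$ gates~\cite{CHHLMT} suffice.
See~\cite{GHKO} for bounds on the depth. For block ciphers, Liu, Tessaro and
Vaikuntanathan~\cite{LTV} proved pairwise independence for networks with
concrete S-boxes. Their result for general $t$ uses $t+o(t)$ rounds of
non-explicit permutations, and the later result of~\cite{LPTV} uses secret
random S-boxes. None of these analyses applies to integer multiplication.

One can also build such permutations from functions that are already
$t$-independent. The Feistel construction of Naor and Reingold~\cite{NR} takes
$O(t)$ arithmetic operations and has statistical distance $O(t^2/2^{w/2})$.
Composition reduces the distance~\cite{KNR}, and $\Theta(t)$ copies, or
$\Theta(t^2)$ operations, then give a pointwise guarantee of the kind we prove.

\subsection{Our contribution}
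We analyze mixers whose constants are chosen independently at random in each
round. Our main result, Theorem~\ref{thm:main}, is that $O(t\log t)$ rounds make
the images of any $t$ keys almost uniform among all tuples of distinct words,
with an exponentially small \emph{relative} error. A round takes at most five
word operations and uses no tables. At least $t/4$ rounds are necessary.

In FH and OPH only a few output bits are needed. Theorem~\ref{thm:three} shows
that three rounds then give high independence, and that two rounds do not. In
Section~\ref{sec:app} we derive guarantees for FH and similarity estimation.

Our results concern the design of MurmurHash3 and not its published constants.
Some such change is unavoidable, since a 32-bit seed cannot make even two
32-bit values close to independent. The results are also asymptotic: the
constants in our proofs are too weak to give numerical guarantees for $w=32$
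or $w=64$.

\section{Preliminaries}
We let $[m]=\{0,\dots,m-1\}$ and take logarithms in base $2$. The word length
$w$ is a multiple of $8$, and $N=2^w$. A \emph{word} is an element of $[N]$,
and arithmetic on words is modulo $N$. Bit $0$ is the least significant bit,
and $\nu(x)$ is the position of the lowest one in a word $x\ne0$. The letters
$c$ and $C$ denote sufficiently small and sufficiently large positive absolute
constants, which may differ between statements.

\subsection{Limited independence}
A random function is \emph{$t$-independent} if its values on any $t$ distinct
keys are independent and uniform. For permutations, the corresponding ideal is
the uniform distribution on the set $D_t$ of $t$-tuples of distinct words.
Functions on words are applied to tuples coordinate by coordinate. By the
\emph{distance} between two distributions we mean their total variation
distance.

\subsection{Mixers}
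A \emph{shift step} $\sigma$ is either the xorshift
$x\mapsto x\oplus\lfloor x/2^r\rfloor$ or the rotation by $r$ positions, where
$w/4\le r\le 3w/4$. Both are $\mathbb{F}_2$-linear bijections. A \emph{round}
is the permutation
\[
    x\mapsto\sigma\bigl(a\cdot(x\oplus s)+b\bigr).
\]
We call $x\mapsto x\oplus s$ a \emph{mask} and $x\mapsto ax+b$ an \emph{affine
map}. Here $s$ and $b$ are uniformly random words, $a$ is a uniformly random
odd word, and the three are independent. An \emph{$R$-round mixer} is the
composition of $R$ independent rounds. The shift steps are fixed in advance and
may vary from round to round. With the xorshift by $w/2$, the code is as
follows.
\begin{verbatim}
uint64_t s[R], a[R], b[R];  // Random words, every a[i] odd

uint64_t mix(uint64_t x) {
  for (int i = 0; i < R; ++i) {
    x = a[i] * (x ^ s[i]) + b[i];
    x ^= x >> 32;
  }
  return x;
}
\end{verbatim}
A mask can be moved past a shift step by changing its constant. Thus, on 32-bit
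keys, the 32-bit MurmurHash3 is a five-round mixer with particular constants.
Its shift steps are rotations by $15$ and $13$, followed by xorshifts by $16$,
$13$ and $16$.

\subsection{Feature hashing and similarity estimation}
FH gives each coordinate $j$ of a vector $v$ a bucket in $[d']$ and a sign. The
$i$th entry of the output $v'$ is the signed sum of the $v_j$ in bucket $i$. We
take $d'$ to be a power of two and read both bucket and sign from the top
$1+\log d'$ bits of one hash value.

MinHash represents a set by its smallest hash value. OPH divides the hash
values into $k$ equal bins, where $k$ is a power of two, and records the
smallest value in each bin. Empty bins are filled as in~\cite{SL}, so a filled
bin never matches a non-empty one. In both schemes, the sketches of $A$ and $B$
should agree in a given entry with probability $J(A,B)=|A\cap B|/|A\cup B|$.

\section{The Independence of Mixers}
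Our main result is the following. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Let $2\le t\le2^{cw}$ and $\eps\in(0,1)$, and let $\pi$ be an $R$-round mixer
with
\[
    R\ge C\left(t+\frac{\log(1/\eps)}{w}\right)\log t\,.
\]
Then for all $x,y\in D_t$,
\[
    \frac{1-\eps}{|D_t|}\le\Pr[\pi(x)=y]\le\frac{1+\eps}{|D_t|}\,.
\]
\end{theorem}

In particular, $O(t\log t)$ rounds suffice for $\eps=2^{-tw}$. Conversely,
there are at most $2^{3wR}$ choices of constants and $|D_t|\ge(N/2)^t$, so the
conclusion requires $R\ge t/4$. The proof shows that $126$ rounds shrink the
$\ell_2$ distance to the uniform distribution on $D_t$ by a factor
$2^{-\Omega(w/\log t)}$. A constant factor would only have given $O(tw)$
rounds.

The proof rests on the incompatibility of the two kinds of arithmetic. Affine
maps preserve relations $\sum_jc_jx_j=0$ with $\sum_jc_j=0$. Such a relation is
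unlikely to survive a mask, unless the XOR of the words $x_j$ with odd $c_j$ has
few ones. That property is in turn unlikely to survive an affine map. We turn
this into a statement about operators: up to a small error in the spectral
norm, a round acts as if the top quarter of every word had first been replaced
by fresh random bits. Once such bits are available, pairwise collision bounds
finish the proof. Comparing a random permutation with the resampling of some
bits is also the plan in the analysis of reversible circuits by Gay et
al.~\cite{GHKO}. They compare with a truly random permutation of those bits,
whereas a round has only three random words.

The same incompatibility gives a result for very few rounds.

\begin{theorem}\label{thm:three}
Let every shift step be the xorshift by $w/2$, and let the hash value be the top
$\ell\ge1$ bits of the output.
\begin{enumerate}
\item[(a)] Suppose that $t\ge2$ and $t(\ell+\log w)\log t\le cw$. With three
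rounds, the hash values of any $t$ distinct keys are within distance
$2^{-cw/\log t}$ of being independent and uniform.
\item[(b)] Suppose that $\ell\le w/2$. With two rounds, the hash values of the
keys $0,\ N/2,\ 1,\ 1+N/2$ are at distance at least $1-6/2^\ell$ from being
independent and uniform.
\end{enumerate}
\end{theorem}

Three rounds use fewer than $9w$ random bits, so $t\ell=O(w)$ is necessary in
(a). The theorem matches this up to the logarithmic terms.

\section{Feature Hashing and Similarity Estimation with Mixers}\label{sec:app}
An argument of Alon, Goldreich and Mansour~\cite{AGM} lets us pass from almost
independence to exact independence. Any probability bound proved for
$t$-independent hashing then holds for mixers, up to an additive term $\xi$.

\begin{corollary}\label{cor:transfer}
Let $S$ be a set of $n$ keys and let $t\ge2$. In each of the following settings,
the $\ell$-bit hash values of all the keys in $S$ are jointly within distance
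$\xi$ of those of some $t$-independent function.
\begin{enumerate}
\item[(a)] The mixer has at least $Ct\log t$ rounds, $t\le2^{cw}$ and $\ell=w$.
Here $\xi=n^2/2^w$.
\item[(b)] The mixer is the three-round mixer of Theorem~\ref{thm:three}, and
$t(\ell+\log(nw))\log t\le cw$. Here $\xi=2^{-cw/\log t}$.
\end{enumerate}
\end{corollary}

The next two corollaries apply in either setting.

\begin{corollary}\label{cor:fh}
Let $v$ be a unit vector with support $S$. Let $q\ge2$ be even, $t\ge2q$ and
$2d'\le2^\ell$. Let $Z$ denote the error $\norm{v'}_2^2-1$ of FH with truly
random hashing. Then for every $\eps>0$, FH with the mixer satisfies
\[
    \Pr\left[\abs{\norm{v'}_2^2-1}\ge\eps\right]\le\eps^{-q}\,\E[Z^q]+\xi\,.
\]
\end{corollary}

Freksen, Kamma and Larsen~\cite{FKL} sharpened the FH bound of~\cite{DKT} to a
tight tradeoff between $d'$, $\eps$, $\norm{v}_\infty$ and the failure
probability $\delta$. Their upper bound is obtained by estimating
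$\eps^{-q}\E[Z^q]$ for $q=O(\log(1/\delta))$. Up to the term $\xi$, it therefore
holds for mixers with $O(\log(1/\delta)\log\log(1/\delta))$ rounds. Taking
$q=2$, three rounds give failure probability at most
$2/(\eps^2d')+2^{-\Omega(w)}$ whenever $nd'\le2^{cw}$.

\begin{corollary}\label{cor:sim}
Let $S=A\cup B$ and $\eps\in(0,1/2)$, and suppose that $t\ge C\log(1/\eps)$ and
$2^\ell\ge Cn/\eps$. Then the MinHash values of $A$ and $B$ agree with
probability $J(A,B)\pm(\eps+\xi)$. For OPH with $k\le n$ bins, each entry of
the two sketches agrees with probability $J(A,B)\pm(\eps+k/n+\xi)$.
\end{corollary}

Thus, with three rounds and a suitable $\ell$, the bias of MinHash tends to zero
as $w\to\infty$ on all sets of size $2^{o(w)}$. The same holds for OPH when
$k=o(n)$.

\section{Conclusion}
We have shown that the alternation of multiplications with bit operations, as in
MurmurHash3, produces independence at a nearly optimal rate on every input when
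the constants are random. For short hash values, three rounds are enough. This
gives a theoretical counterpart to the gap between multiply-shift and
MurmurHash3 that was observed in~\cite{DKT}.

We do not know whether $O(t)$ rounds suffice in Theorem~\ref{thm:main}. The
factor $\log t$ enters only through Lemma~\ref{lem:xor} below. It also remains
to find constants that are meaningful for 64-bit words.

\begin{thebibliography}{99}\small
\bibitem{AGM} N.~Alon, O.~Goldreich and Y.~Mansour. Almost $k$-wise independence
versus $k$-wise independence. \emph{Inform. Process. Lett.}, 88, 2003.
\bibitem{Appleby} A.~Appleby. MurmurHash3.
\url{https://github.com/aappleby/smhasher}.
\bibitem{ABB} J.-P.~Aumasson, D.~J.~Bernstein and M.~Bo{\ss}let. Hash-flooding
DoS reloaded: attacks and defenses. Talk at 29C3, 2012.
\bibitem{Broder} A.~Z.~Broder. On the resemblance and containment of documents.
\emph{SEQUENCES}, 1997.
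\bibitem{CHHLMT} C.-F.~Chen, J.~Haah, J.~Haferkamp, Y.~Liu, T.~Metger and
X.~Tan. Incompressibility and spectral gaps of random circuits.
arXiv:2406.07478, 2024.
\bibitem{DKT} S.~Dahlgaard, M.~B.~T.~Knudsen and M.~Thorup. Practical hash
functions for similarity estimation and dimensionality reduction. \emph{NIPS},
2017. arXiv:1711.08797.
\bibitem{DHKP} M.~Dietzfelbinger, T.~Hagerup, J.~Katajainen and M.~Penttonen. A
reliable randomized algorithm for the closest-pair problem. \emph{J.
Algorithms}, 25, 1997.
\bibitem{FKL} C.~B.~Freksen, L.~Kamma and K.~G.~Larsen. Fully understanding the
hashing trick. \emph{NeurIPS}, 2018. arXiv:1805.08539.
\bibitem{GHKO} W.~Gay, W.~He, N.~Kocurek and R.~O'Donnell. Pseudorandomness
properties of random reversible circuits. arXiv:2502.07159, 2025.
\bibitem{Gowers} W.~T.~Gowers. An almost $m$-wise independent random permutation
of the cube. \emph{Combin. Probab. Comput.}, 5, 1996.
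\bibitem{GHP} L.~Gretta, W.~He and A.~Pelecanos. More efficient $k$-wise
independent permutations from random reversible circuits via log-Sobolev
inequalities. arXiv:2406.08499, 2024.
\bibitem{ILL} R.~Impagliazzo, L.~A.~Levin and M.~Luby. Pseudo-random generation
from one-way functions. \emph{STOC}, 1989.
\bibitem{Indyk} P.~Indyk. A small approximately min-wise independent family of
hash functions. \emph{J. Algorithms}, 38, 2001.
\bibitem{KNR} E.~Kaplan, M.~Naor and O.~Reingold. Derandomized constructions of
$k$-wise (almost) independent permutations. \emph{Algorithmica}, 55, 2009.
\bibitem{KS} A.~Klimov and A.~Shamir. A new class of invertible mappings.
\emph{CHES}, 2002.
\bibitem{LOZ} P.~Li, A.~B.~Owen and C.-H.~Zhang. One permutation hashing.
\emph{NIPS}, 2012.
\bibitem{LPTV} T.~Liu, A.~Pelecanos, S.~Tessaro and V.~Vaikuntanathan. Layout
graphs, random walks and the $t$-wise independence of SPN block ciphers.
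\emph{CRYPTO}, 2023.
\bibitem{LTV} T.~Liu, S.~Tessaro and V.~Vaikuntanathan. The $t$-wise
independence of substitution-permutation networks. \emph{CRYPTO}, 2021.
\bibitem{NR} M.~Naor and O.~Reingold. On the construction of pseudorandom
permutations: Luby--Rackoff revisited. \emph{J. Cryptology}, 12, 1999.
\bibitem{PT} M.~P\u{a}tra\c{s}cu and M.~Thorup. On the $k$-independence required
by linear probing and minwise independence. \emph{ACM Trans. Algorithms}, 12,
2016.
\bibitem{SL} A.~Shrivastava and P.~Li. Improved densification of one permutation
hashing. \emph{UAI}, 2014.
\bibitem{SLF} G.~L.~Steele Jr., D.~Lea and C.~H.~Flood. Fast splittable
pseudorandom number generators. \emph{OOPSLA}, 2014.
\bibitem{Thorup} M.~Thorup. \texttt{Sample(x)=(a*x<=t)} is a distinguisher with
probability $1/8$. \emph{FOCS}, 2015. arXiv:1411.4982.
\bibitem{WDLSA} K.~Weinberger, A.~Dasgupta, J.~Langford, A.~Smola and
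J.~Attenberg. Feature hashing for large scale multitask learning. \emph{ICML},
2009.
\bibitem{Wellons} C.~Wellons. Prospecting for hash functions. Blog post, 2018.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}
We write $e(z)=\exp(2\pi\sqrt{-1}\,z)$. Norms of vectors are Euclidean, and
norms of matrices are spectral.

\subsection{The two kinds of arithmetic}
We first show that a mask destroys arithmetic relations.

\begin{lemma}\label{lem:mask}
Let $x_1,\dots,x_t$ be words, let $m\le w$, and let $c_1,\dots,c_t$ be integers
with $\sum_jc_j\equiv0\pmod{2^m}$. Suppose that the XOR of the $x_j$ with odd
$c_j$ has at least $\omega$ ones in positions $0,\dots,m-2$. Then for a
uniformly random word $s$,
\[
    \Pr\Bigl[\,\sum_jc_j(x_j\oplus s)\equiv0\pmod{2^m}\Bigr]\le2^{-\omega}.
\]
\end{lemma}
\begin{proof}
Let $x_{j,i}$ and $s_i$ denote bit $i$ of $x_j$ and of $s$. As integers,
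$x_j\oplus s=s+\sum_i(-1)^{s_i}2^ix_{j,i}$. Hence
\[
    \sum_jc_j(x_j\oplus s)\equiv\sum_i(-1)^{s_i}2^id_i\pmod{2^m},
    \qquad\text{where }d_i=\sum_jc_jx_{j,i}.
\]
The set $I$ of positions $i\le m-2$ with odd $d_i$ has size at least $\omega$.
Fix the bits of $s$ outside $I$, and consider two different settings of the bits
in $I$. If $i$ is the lowest position where they differ, then the two sums
differ by an odd multiple of $2^{i+1}$, which is non-zero modulo $2^m$. So at
most one setting gives the sum $0$.
\end{proof}

Next we show that an affine map gives the XOR of a set of words many ones. For a
single bit position we use the idea behind Thorup's
distinguisher~\cite{Thorup}: a parity changes when a random threshold passes an
isolated point. The additional work is to handle many positions with the same
multiplier.

\begin{lemma}\label{lem:xor}
There are absolute constants $c_0,C_0>0$ with the following property. Let
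$t\ge2$ and $1\le u\le7w/8$, and let $S$ be a non-empty set of at most $t$ words
that are distinct modulo $2^u$. For a random affine map, let $\omega$ be the
number of ones of $\bigoplus_{x\in S}(ax+b)$ in positions $u,\dots,u+w/8-1$.
Then
\[
    \E[2^{-\omega}]\le\eta:=C_0\,2^{-c_0w/\log t}.
\]
\end{lemma}
\begin{proof}
Let $n=|S|$, $T=\lceil\log n\rceil+13$ and $W=\lfloor(w/8-1)/(2T)\rfloor$. We
will prove that
\begin{equation}\label{eq:goal}
    \E[2^{-\omega}]\le\exp(-0.008W)+(1-2^{-19})^{W/2}.
\end{equation}
This suffices because $T\le15\log t$. We may assume that $W\ge1$, and then
$w/T\le33W$. We only look at the \emph{test positions}
$u+2T,\,u+4T,\dots,u+2WT$.

\emph{Close pairs.} Two distinct keys $x,y\in S$ are \emph{close} at a test
position $i$ if $a(x-y)$ is at distance less than $2^{i-T}$ from a multiple of
$2^i$. Write $x-y=2^jz$ with $z$ odd, so that $j<u$. Closeness depends only on
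$a\bmod2^{i-j}$. It requires the $T$ bits of $az$ in positions
$i-j-T,\dots,i-j-1$ to be all zero or all one. Given $a\bmod2^{i-j-T}$, these
bits are uniform, so the conditional probability of closeness is at most
$2^{1-T}$.

Pairs with different values of $j$ may use the same bits of $a$ at different
test positions. To control this, we charge each pair to one of its keys. Let
$S_j(x)=\{y\in S:y\equiv x\pmod{2^j}\}$, and call $j$ \emph{light} for $x$ if
$|S_{j+1}(x)|\le|S_j(x)|/2$. If $\nu(x-y)=j$, then $S_{j+1}(x)$ and $S_{j+1}(y)$
are disjoint subsets of $S_j(x)=S_j(y)$, so $j$ is light for $x$ or for $y$. We
\emph{mark} $x$ at $i$ if it is close at $i$ to some $y$ such that $\nu(x-y)$ is
light for $x$. Every close pair then contains a marked key.

\emph{Few keys are marked.} Fix $x$, and let $j_1<j_2<\cdots$ be its light
indices, which are all less than $u$. We have $|S_{j_d}(x)|\le n2^{1-d}$. Let
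$\mathcal{E}_{i,d}$ be the event that $x$ is close at $i$ to some $y$ with
$\nu(x-y)=j_d$. Given $a\bmod2^{i-j_d-T}$, this event has probability at most
$n2^{1-d}2^{1-T}\le2^{-11-d}$.

Put $\mathcal{E}_{i,d}$ in block number $B=\lfloor(i-j_d)/T\rfloor$, so that
$2\le B\le w/T$. Let $X_B$ count the events of block $B$ that occur. Then $X_B$
is determined by $a\bmod2^{(B+1)T}$. A block contains at most one event for each
$d$, so $X_B\ge k$ requires an event with $d\ge k$. For $k\ge1$ this gives
\[
    \Pr\bigl[X_B\ge k\bigm|a\bmod2^{(B-1)T}\bigr]\le2^{-10-k}.
\]
With $\theta=3/2$ it follows that
\[
    \E\bigl[\theta^{X_B}\bigm|a\bmod2^{(B-1)T}\bigr]
    \le1+\sum_{k\ge1}(\theta^k-\theta^{k-1})2^{-10-k}=1+2^{-10}.
\]
The conditioning determines $X_{B-2},X_{B-4},\dots$. We may therefore multiply
these bounds along the even blocks, and also along the odd blocks. Let
$Y_x=\sum_BX_B$, which is at least the number of test positions where $x$ is
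marked. By the Cauchy--Schwarz inequality,
\[
    \E[\theta^{Y_x/2}]\le(1+2^{-10})^{w/(2T)}\le\exp(17W/1024).
\]
By convexity, the same bound holds for the average $Y$ of the $Y_x$ over
$x\in S$. Markov's inequality now gives
\[
    \Pr[Y>W/8]\le\theta^{-W/16}\exp(17W/1024)\le\exp(-0.008W).
\]
Call a test position \emph{good} if at most $n/4$ keys are marked there. If
$Y\le W/8$, then at least $W/2$ test positions are good.

\emph{Good positions produce ones.} Fix $a$ and a good position $i$, and let
$g=2^{i-T-1}$. Place each key $x$ at the point $ax$ of the circle $\Z_{2^i}$.
Call $x$ \emph{isolated} if no other key is at distance less than $g$ from it.
The unmarked keys are at distance at least $2g$ from one another, so a marked
key is at distance less than $g$ from at most one of them. Hence at least
$3n/4-n/4=n/2$ keys are isolated.

Condition on $b\bmod g$. This determines the bits of the XOR at all earlier test
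positions. The residue $\beta=b\bmod2^{i+1}$ is now uniform on a cycle of
$2^{T+2}$ points with spacing $g$. The step from $\beta-g$ to $\beta$ changes
bit $i$ of $ax+\beta$ exactly when $(ax+\beta)\bmod2^i<g$. For each isolated key
there is a step at which this holds for that key, and then it holds for no other
key. So bit $i$ of the XOR changes in at least $n/2$ steps of the cycle, and it
equals one at no fewer than $n/4$ points. Its conditional probability of being
one is thus at least $n2^{-T-4}\ge2^{-18}$.

Going through the good positions in increasing order, we get
$\E[2^{-\omega}\mid a]\le(1-2^{-19})^{W/2}$ whenever $Y\le W/8$. This proves
\eqref{eq:goal}.
\end{proof}

\subsection{One round simulates fresh random bits}
We view transition matrices on $D_t$ as operators on complex functions on $D_t$.
Let $P_\oplus$ and $P_A$ be the matrices of a random mask and a random affine
map. Each averages over a group of permutations, so it is the orthogonal
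projection onto the functions invariant under that group. A round has the matrix
$P_\oplus P_AT_\sigma$, where $T_\sigma$ is a permutation matrix.

Call a tuple \emph{separated} if its words are distinct modulo $2^{w/8}$. To
\emph{refresh} a separated tuple, we replace the top $w/4$ bits of each word by
independent uniform bits. Refreshing does nothing to other tuples. The matrix
$F$ of a refresh is symmetric and stochastic on $D_t$, and it is an orthogonal
projection.

\begin{lemma}\label{lem:refresh}
With $\eta$ as in Lemma~\ref{lem:xor}, we have
$\norm{P_\oplus P_A-FP_\oplus P_A}\le2\eta^{1/4}$.
\end{lemma}
\begin{proof}
By taking adjoints, it is enough to bound the norm of $P_AP_\oplus$ on the range
of $I-F$. All functions in this range are supported on separated tuples.

\emph{An invariant decomposition.} Let $h=w/2$, and split each word as
$x_j=L_j+2^hH_j$ with $L_j,H_j\in[2^h]$. The functions supported on separated
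tuples have the orthonormal basis
\[
    \varphi_{L,k}(x)=2^{-ht/2}\cdot
    \mathbf{1}[\text{the low halves of $x$ are $L$}]\cdot
    e\Bigl(\sum_jk_jH_j/2^h\Bigr),
\]
where $L\in[2^h]^t$ is separated and $k\in\Z_{2^h}^t$. Say that $k_j$ has
\emph{level} $i$ if its additive order is $2^i$. For
$\mathbf{i}=(i_1,\dots,i_t)$, let $K_{\mathbf{i}}$ be the span of the
$\varphi_{L,k}$ in which each $k_j$ has level $i_j$.

We claim that masks and affine maps preserve $K_{\mathbf{i}}$. For a single
word, the basis functions of level at most $i$ span exactly the functions of
$x\bmod2^{h+i}$. Masks and affine maps induce permutations modulo every power of
two (they are T-functions in the sense of~\cite{KS}), so they preserve this
space. They are unitary, so they also preserve the span of the basis functions
of level exactly $i$. The claim follows by taking tensor products, since both
kinds of map preserve the set of separated tuples.

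The operator $F$ fixes $\varphi_{L,k}$ if all levels are at most $w/4$, and
maps it to zero otherwise. So the range of $I-F$ is the orthogonal sum of the
spaces $K_{\mathbf{i}}$ with $m:=\max_ji_j>w/4$. It suffices to bound the norm
of $P_AP_\oplus$ on one such space. As $P_\oplus$ is a projection, we need only
show that $\norm{P_Af}\le2\eta^{1/4}$ for each unit vector $f\in K_{\mathbf{i}}$
that is invariant under masks.

Let $J=\{j:i_j=m\}$. For every basis function of $K_{\mathbf{i}}$ we can write
$k_j=2^{h-m}c_j$, where $c_j$ is odd exactly when $j\in J$. The purpose of the
decomposition is that $J$ is the same for all these functions.

\emph{A subgroup that tests a relation.} The affine maps
$x\mapsto(1+2^h\alpha)x+2^h\beta$ with $\alpha,\beta\in[2^h]$ form a subgroup
$U$. They act as $(L_j,H_j)\mapsto(L_j,\,H_j+\alpha L_j+\beta\bmod 2^h)$. Hence
the projection $P_U$ that averages over $U$ fixes $\varphi_{L,k}$ if
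\begin{equation}\label{eq:relation}
    \sum_jc_j\equiv0\quad\text{and}\quad\sum_jc_jL_j\equiv0\pmod{2^m},
\end{equation}
and maps it to zero otherwise. Note that $P_A=P_AP_U$. If $|J|$ is odd, then
\eqref{eq:relation} never holds and $P_Af=0$. Assume therefore that $|J|$ is
even.

Let $\omega(x)$ be the number of ones of $\bigoplus_{j\in J}x_j$ in positions
$w/8,\dots,w/4-1$. These positions are at most $m-2$. The value $\omega(x)$
depends only on $L$, and it is invariant under masks because $|J|$ is even.
Define $\tau$ by $2^{-\tau}=\eta^{1/2}$. Write $f=f_1+f_2$, where $f_1$ is the
restriction of $f$ to $\{\omega\ge\tau\}$ and $f_2$ is the restriction to
$\{\omega<\tau\}$. Both parts lie in $K_{\mathbf{i}}$, have norm at most one,
and are invariant under masks.

\emph{Many ones.} Write $f_1=\sum\gamma(L,k)\varphi_{L,k}$. Invariance under
masks gives $\gamma(L\oplus s,k)=\gamma(L,k)$ for all $s\in[2^h]$. Averaging
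over $s$ and applying Lemma~\ref{lem:mask}, we get
\[
    \norm{P_Af_1}^2\le\norm{P_Uf_1}^2
    =\sum_{L,k}|\gamma(L,k)|^2\,
      \Pr_s\bigl[(L\oplus s,k)\text{ satisfies \eqref{eq:relation}}\bigr]
    \le2^{-\tau}=\eta^{1/2}.
\]

\emph{Few ones.} Consider the principal submatrix of $P_A$ indexed by the
separated tuples with $\omega<\tau$. It is symmetric and non-negative. By
Lemma~\ref{lem:xor} with $u=w/8$ and Markov's inequality, the sum of its row $x$
is
\[
    \Pr[\omega(ax+b)<\tau]\le2^\tau\eta=\eta^{1/2}.
\]
So its norm is at most $\eta^{1/2}$, and
$\norm{P_Af_2}^2=\langle f_2,P_Af_2\rangle\le\eta^{1/2}$. The lemma follows by
the triangle inequality.
\end{proof}

\subsection{Pairs of keys}
By a \emph{stage} we mean $21$ consecutive rounds. The next lemma is the only
part of the proof of Theorem~\ref{thm:main} that depends on the form of the
shift steps.

\begin{lemma}\label{lem:pairs}
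Let $w$ be sufficiently large, and let $\pi$ be a stage. For all words $x\ne y$
and all $1\le i\le w$, we have $\Pr[\pi(x)\equiv\pi(y)\pmod{2^i}]\le2^{-i}$.
\end{lemma}
\begin{proof}
We follow the XOR difference $\Delta\ne0$ of the two words. A mask leaves it
unchanged, and a shift step maps it to $\sigma(\Delta)$. The affine maps act
transitively on the ordered pairs with a given value of
$\nu(x-y)=\nu(x\oplus y)$. A random affine map therefore replaces $\Delta$ by a
uniformly random word with the same value of $\nu$. Its matrix $Q$ on the
non-zero words is the orthogonal projection onto the functions of $\nu$. Let
$\Pi_0$ be the projection onto the constant functions, and identify $\sigma$
with its permutation matrix. We claim that
\begin{equation}\label{eq:pairgap}
    \norm{Q\sigma Q-\Pi_0}\le8w2^{-w/8}.
\end{equation}
The matrix of a stage is a product of $20$ matrices of the form $Q\sigma Q$ and
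one permutation matrix. So \eqref{eq:pairgap} implies that each non-zero value
of the final difference has probability at most
\[
    \frac1{N-1}+(8w2^{-w/8})^{20}\le\frac1{N-1}+\frac1{N^2}.
\]
Summing over the $2^{w-i}-1$ non-zero multiples of $2^i$ gives at most
\[
    2^{-i}-\frac{1-2^{-i}}{N-1}+\frac{2^{-i}}{N}\le2^{-i}.
\]

It remains to prove \eqref{eq:pairgap}. Let $V_j\subseteq\mathbb{F}_2^w$ be the
subspace of multiples of $2^j$. For $0\le j,k\le w$, put $X=\sigma(V_j)$ and
$Y=V_k$. We first show that one of the following holds:
\begin{enumerate}
\item[(i)] $X\cap Y=\{0\}$;
\item[(ii)] $X+Y=\mathbb{F}_2^w$;
\item[(iii)] $\dim(X+Y)-\dim(X\cap Y)\ge w/4$.
\end{enumerate}

Suppose that $\sigma$ is a rotation. Then $X$ and $Y$ are spanned by two
circular arcs of bit positions, whose upper ends are at least $w/4$ apart in
both directions. If the arcs are disjoint, we have (i). Otherwise one arc
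contains the upper end of the other, and hence also all positions after that end
up to its own upper end. There are at least $w/4$ such positions. If the other
arc meets them, then the two arcs cover the circle and we have (ii). If it does
not, we have (iii).

Suppose that $\sigma$ is the xorshift by $r$. Row $i$ of its matrix over
$\mathbb{F}_2$ has a one in column $i$, and in column $i+r$ if $i+r<w$. Let
$\rho$ be the rank of the submatrix with rows $0,\dots,k-1$ and columns
$j,\dots,w-1$. The codimension of $X+Y$ is $\kappa=k-\rho\le\min\{j,k\}$, and
the left side of (iii) equals $j+k-2\kappa$. The rows $i$ with
$\max\{j-r,0\}\le i<\min\{k,w-r\}$ have their last ones in different columns of
the submatrix, so they are independent. There are three cases.
\begin{itemize}
\item If $k\le w-r$, then $\kappa\le\max\{j-r,0\}$. Either $\kappa=0$, which is
(ii), or $2\kappa\le(j-r)+k$, which gives (iii).
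\item If $k>w-r$ and $j\ge r$, then $\rho=w-j$, which gives (i).
\item If $k>w-r$ and $j<r$, then $\kappa\le k-(w-r)$. So
$2\kappa\le j+k-(w-r)$, which gives (iii).
\end{itemize}

Let $\chi_j$ be the indicator vector of $V_j\setminus\{0\}$, and put
$p=|X||Y|$. Then
\[
    \langle\chi_k,(\sigma-\Pi_0)\chi_j\rangle
    =\bigl(|X\cap Y|-1\bigr)-\frac{(|X|-1)(|Y|-1)}{N-1}.
\]
We claim that this is at most $2^{-w/8}\sqrt p$ in absolute value. The fraction
lies in $[0,p/N]$. In case (i) we have $p\le N$, and the absolute value is at
most $p/N\le\sqrt{p/N}$. In case (ii) we have $|X\cap Y|=p/N\ge1$, and the
absolute value equals
\[
    \frac{(N-|X|)(N-|Y|)}{N(N-1)}\le1\le\sqrt{p/N}.
\]
In case (iii) both terms lie between $0$ and $|X\cap Y|$, and
$|X\cap Y|^2=p\,|X\cap Y|/|X+Y|\le2^{-w/4}p$.

The vectors $(\chi_j-\chi_{j+1})/\sqrt{|V_j|/2}$ for $j\in[w]$ are an
orthonormal basis of the range of $Q$. By the bound just proved, each entry of
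$Q\sigma Q-\Pi_0=Q(\sigma-\Pi_0)Q$ in this basis is at most $8\cdot2^{-w/8}$ in
absolute value. This gives \eqref{eq:pairgap}.
\end{proof}

\subsection{Proofs of the theorems}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The assumption $2\le t\le2^{cw}$ gives $w\ge w/\log t\ge1/c$, so both $w$ and
$w/\log t$ may be assumed large. Let $\Pi$ be the matrix on $D_t$ with all
entries equal to $1/|D_t|$. Let $M$ be the matrix of six consecutive stages. Let
$M'$ be the matrix of the process in which we also refresh between consecutive
stages, five times in all. Every factor in these products is doubly stochastic,
and so has norm one. Each refresh is followed by a round, so
Lemma~\ref{lem:refresh} gives
\begin{equation}\label{eq:hybrid}
    \norm{M-M'}\le10\eta^{1/4}.
\end{equation}

We now run the process $M'$ from a fixed tuple in $D_t$. We compare it with the
\emph{free process} on $[N]^t$, where a refresh resamples the top $w/4$ bits of
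each word whether or not the tuple is separated. By Lemma~\ref{lem:pairs}, a
stage maps any tuple of $D_t$ to a separated tuple except with probability
$\binom t22^{-w/8}$. So the two processes can be coupled to agree except with
probability $5\binom t22^{-w/8}$.

In the free process, the $t$ words evolve independently once the constants of
all rounds are fixed. We analyze one word by its collision probability, as in
the leftover hash lemma~\cite{ILL}. Run two copies of this word with the same
constants and independent refreshes. Let $z_k$ be the probability that the
copies are equal after the $k$th refresh, so that $z_0=1$. They are equal after
a refresh exactly when their low $3w/4$ bits agree and their new top bits agree.
The constants of a stage are independent of its input, so
Lemma~\ref{lem:pairs} gives
\[
    z_{k+1}\le2^{-w/4}\bigl(z_k+2^{-3w/4}\bigr).
\]
It follows that
\[
    z_5\le2^{-5w/4}+\frac{2^{-w}}{1-2^{-w/4}}\le\frac{1+3\cdot2^{-w/4}}{N}.
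\]
Let $\mu$ be the distribution of the word after the fifth refresh, given the
constants. Then $z_5=\E\norm{\mu}^2$. By the Cauchy--Schwarz inequality, the
expected distance of $\mu$ from uniform is at most
$\frac12\sqrt{Nz_5-1}\le2^{-w/8}$. By conditional independence, the whole tuple
is within distance $t2^{-w/8}$ of the uniform distribution on $[N]^t$. That
distribution is within distance $\binom t2/N$ of the uniform distribution on
$D_t$.

Adding the three errors, the process $M'$ is within distance
$\delta=3t^22^{-w/8}$ of uniform on $D_t$ after the fifth refresh. The last
stage does not increase this distance. Thus each row of $M'-\Pi$ has $\ell_1$
norm at most $2\delta$. Each column has $\ell_1$ norm at most $2$, because $M'$
is doubly stochastic. The spectral norm is at most the geometric mean of these
two bounds, so $\norm{M'-\Pi}\le2\sqrt\delta\le4t2^{-w/16}$. Together with
\eqref{eq:hybrid} this gives
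\[
    \norm{M-\Pi}\le10\eta^{1/4}+4t2^{-w/16}\le2^{-c_1w/\log t}
\]
for an absolute constant $c_1>0$, provided that $c$ is small enough.

For doubly stochastic matrices $M_1$ and $M_2$ we have
$M_1M_2-\Pi=(M_1-\Pi)(M_2-\Pi)$. Divide the $R$ rounds into groups of $126$,
with possibly some rounds left over. An entry of a matrix is bounded by its
norm, so
\[
    \abs{\Pr[\pi(x)=y]-\frac1{|D_t|}}\le2^{-c_1\lfloor R/126\rfloor w/\log t}.
\]
If $C$ is large enough, the right side is at most $\eps2^{-tw}\le\eps/|D_t|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
The xorshift by $w/2$ leaves the top half of a word unchanged. In both parts we
may therefore omit the last shift step.

(a) The assumption implies that $\ell\le w/4$. Let $y_1,\dots,y_t$ be the words
after the third affine map. We first show that
\begin{equation}\label{eq:fourier}
    \Bigl|\E\,e\Bigl(\sum_jk_jy_j/N\Bigr)\Bigr|\le t^22^{-w/2}+\eta
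\end{equation}
for every $k\in[N]^t$ with some coordinate not divisible by $2^\ell$. Write
$k_j=2^\kappa c_j$, where $\kappa<\ell$ and $J=\{j:c_j\text{ odd}\}$ is
non-empty.

Consider two keys, and let $\Delta$ be their XOR difference after the first
affine map. After the first round they agree modulo $2^{w/2}$ exactly when the
two halves of $\Delta$ are equal. This is impossible if $\nu(\Delta)\ge w/2$.
Otherwise it has probability $2^{-w/2}$, as $\Delta$ is uniform given
$\nu(\Delta)$. So except with probability $t^22^{-w/2}$, the words entering the
second affine map are distinct modulo $2^{w/2}$. Condition on such an outcome.

Let $z_1,\dots,z_t$ be the words after the second round. Let $\omega$ be the
number of ones of $\bigoplus_{j\in J}z_j$ in positions $w/2,\dots,5w/8-1$. The
shift step does not affect these positions, so Lemma~\ref{lem:xor} with $u=w/2$
gives $\E[2^{-\omega}]\le\eta$.

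Now fix the $z_j$, and write $y_j=a(z_j\oplus s)+b$. The average of the
exponential in \eqref{eq:fourier} over $b$ is zero unless
$\sum_jk_j\equiv0\pmod N$. In that case, its average over odd $a$ is zero unless
$\sum_jk_j(z_j\oplus s)\equiv0\pmod{N/2}$. These two conditions imply that
$\sum_jc_j$ and $\sum_jc_j(z_j\oplus s)$ vanish modulo $2^m$, where $m=w-\ell$.
Since $5w/8-1\le m-2$, Lemma~\ref{lem:mask} bounds the probability of this by
$2^{-\omega}$. This proves \eqref{eq:fourier}.

The words with prescribed top $\ell$ bits form an interval of length
$2^{w-\ell}$. Expand its indicator function in the characters $e(ky/N)$. The
coefficient at $k=0$ is $2^{-\ell}$, and the coefficients at non-zero multiples
of $2^\ell$ vanish. For $0<|k|\le N/2$ the coefficient has absolute value at
most $1/(2|k|)$, so the absolute values sum to at most $w$. Multiplying $t$ such
expansions and applying \eqref{eq:fourier}, we find that each outcome of the $t$
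hash values has probability $2^{-t\ell}\pm w^t(t^22^{-w/2}+\eta)$. The distance
from uniform is therefore at most
\[
    (2^\ell w)^t\bigl(t^22^{-w/2}+\eta\bigr)
    \le2^{cw/\log t}\bigl(t^22^{-w/2}+C_02^{-c_0w/\log t}\bigr).
\]
The assumption gives $t\le cw$ and $w/\log t\ge1/c$. So this is at most
$2^{-cw/\log t}$ when $c$ is small enough.

(b) In each of the pairs $(0,N/2)$ and $(1,1+N/2)$ the XOR difference is $N/2$.
Masks and affine maps preserve this difference, and the first shift step turns
it into $d=N/2+2^{w/2-1}$. After the second mask, the arithmetic difference in
each pair is $N/2\pm2^{w/2-1}\equiv\pm d\pmod N$. The words after the second
affine map thus satisfy $y_1-y_2\equiv\pm(y_3-y_4)\pmod N$. For one choice of
sign, their top $\ell$ bits $h_1,\dots,h_4$ then satisfy
\[
    (h_1-h_2)\pm(h_3-h_4)\in\{-1,0,1\}\pmod{2^\ell}.
\]
For independent uniform values, this event has probability at most $6/2^\ell$.
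\end{proof}

\subsection{Proofs of the corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
We recall the argument of~\cite{AGM}. Let $\mu$ be a distribution of $\ell$-bit
values for the keys in $S$. Consider the non-constant $\pm1$-valued parities
$\chi$ of these bits that involve at most $t$ keys. There are at most
$(n2^\ell)^t$ of them, and $\mu$ is $t$-independent exactly when all the biases
$\beta_\chi=\E_\mu[\chi]$ vanish. Let $\mu_\chi$ be the uniform distribution
conditioned on $\chi$ having the sign opposite to $\beta_\chi$. All other
non-constant parities are unbiased under $\mu_\chi$. Hence
\[
    \frac{\mu+\sum_\chi|\beta_\chi|\,\mu_\chi}{1+\sum_\chi|\beta_\chi|}
\]
is $t$-independent. Its distance from $\mu$ is at most
$(n2^\ell)^t\max_\chi|\beta_\chi|$.

A bias is at most twice the distance from uniform. So (b) follows from
Theorem~\ref{thm:three}(a), with a smaller constant $c$.

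For (a), let $p\le n^2/(2N)$ be the probability that a truly random function has
a collision on $S$. Let $\mu$ use the mixer with probability $1-p$, and with
probability $p$ a truly random function conditioned on a collision. If the mixer
were replaced by a truly random permutation, then $\mu$ would be uniform. By
Theorem~\ref{thm:main} with $\eps=N^{-2t-2}$, every $|\beta_\chi|$ is therefore
at most $\eps$. The mixer is thus within distance $p+(nN)^t\eps\le n^2/N$ of a
$t$-independent distribution.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fh}]
The $q$th power of $\norm{v'}_2^2-1$ is a sum of terms that each depend on at
most $2q$ hash values. Its expectation with $t$-independent hashing is therefore
$\E[Z^q]$. Apply Markov's inequality and Corollary~\ref{cor:transfer}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sim}]
At the cost of $\xi$, we may assume that the hash function is $t$-independent.
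Indyk~\cite{Indyk} proved that if $t\ge C\log(1/\eps)$ and the range has size at
least $Cn/\eps$, then each key in a set of $n$ keys has the strictly smallest
hash value with probability $(1\pm\eps)/n$. So there is a strict minimum in
$A\cap B$ with probability at least $(1-\eps)J(A,B)$, and one in the symmetric
difference with probability at least $(1-\eps)(1-J(A,B))$. The MinHash values
agree in the first case and differ in the second.

For OPH, fix a bin and reorder the range so that this bin comes first, keeping
its internal order. This preserves $t$-independence. The same argument now
applies unless no key of $A\cup B$ lands in the bin. By Chebyshev's inequality,
that has probability at most $k/n$.
\end{proof}

\end{document}
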